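\documentclass[11pt,reqno,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,indentfirst}
\usepackage[margin=25mm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{\Large\bfseries Exact extremal bounds for the generalized Cholesky factorization\\ and for finite bases in Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bfseries Abstract}
\medskip

Let $K=LJL^T$ be a generalized Cholesky factorization whose signature matrix $J$ has $p$ maximal blocks of constant sign, and let $0<\theta<\pi/2$. It is proved that if $\Delta K$ is symmetric and $\|L^{-1}\Delta KL^{-T}\|_2\le\sin\theta$, then $K+\Delta K=\widetilde LJ\widetilde L^T$ and the squared singular values of $L^{-1}\widetilde L$ lie between $\Phi_p(\theta)^{-1}\cos\theta$ and $\Phi_p(\theta)\cos\theta$, where
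\[
\Phi_p(\theta)=\prod_{j=1}^{p}\tan\frac{(2j-1)\pi+2\theta}{4p}.
\]
Each end point is attained, for every $K$ and every $\theta$. For $p\ge2$ the same product solves two further extremal problems exactly. First, $\Phi_{p-1}(\theta)$ is both the largest optimally scaled condition number and the largest unconditional constant of a basis of $\mathbb R^p$ with basis constant $\sec\theta$. This problem goes back to McCarthy and Schwartz. Second, $\Phi_{p-1}(\theta)$ is the largest value of $\|L\|_2^2/\|K\|_2$ when the leading submatrices at the sign changes of $J$ have no singular value below $\|K\|_2\cos\theta$.

\medskip
\noindent{\em AMS classification:} 15A23; 15A45; 15A60; 46B15; 65F35

\medskip
\noindent{\em Keywords:} Generalized Cholesky factorization; Rigorous perturbation bound; Optimal scaling; Basis constant; Unconditional constant; Quadrature

\section{Introduction}

All matrices in this paper are real. We write $\|X\|_2$ and $\|X\|_F$ for the spectral and Frobenius norms, $\kappa_2(X)=\|X\|_2\|X^{-1}\|_2$ for the condition number, and $\mathbb D_N$ for the set of positive definite diagonal matrices of order $N$.

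Consider a symmetric matrix $K\in\mathbb R^{N\times N}$ whose leading principal minors are nonzero. It has a unique factorization
\begin{equation}\label{fac}
K=LJL^T,\qquad J=\pm\diag\big(I_{n_1},-I_{n_2},\dots,(-1)^{p-1}I_{n_p}\big),\quad n_k\ge1,
\end{equation}
in which $L$ is lower triangular with positive diagonal. The signs of the minors determine $J$. We call \eqref{fac} the generalized Cholesky factorization with $p$ sign blocks. Positive definite matrices have $p=1$, the saddle point matrices of \cite{Zhao,LY} have $p=2$, and a general indefinite matrix may have $p=N$.

For saddle point matrices, Li and Yang \cite{LY} used the method of Chang and Stehl\'e \cite{CS} to prove that a symmetric perturbation $\Delta K$ changes $L$ by at most
\begin{equation}\label{LYb}
\|\Delta L\|_F\le\frac{\sqrt2\,\|L^{-1}\|_2\inf_{D\in\mathbb D_N}\kappa_2(LD^{-1})}{\sqrt2-1+\sqrt{1-2\rho}}\,\|\Delta K\|_F,
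\qquad\text{if }\ \rho=\|L^{-1}\|_2^2\|\Delta K\|_F<\frac12 .
\end{equation}
Related bounds for other factorizations are in \cite{CPS,LW}, and spectral norm bounds for $p=1$ are in \cite{DOV,EM}. The bound \eqref{LYb} raises three questions. How far can the factor be distorted when the perturbation is small only in the spectral norm? How large can the scaled condition number $\inf_D\kappa_2(LD^{-1})$ be? How large can $L$ and $L^{-1}$ be in terms of $K$?

The last two questions have their own history. For a nonsingular $X\in\mathbb R^{N\times N}$, the number
\[
\beta(X)=\max_{1\le j\le N}\big\|X\diag(I_j,0)X^{-1}\big\|_2
\]
is the basis constant of the columns of $X$. Their unconditional constant is the maximum of $\|X\Sigma X^{-1}\|_2$ over $\Sigma=\diag(\pm1)$, and it lies between $\beta(X)$ and $\inf_D\kappa_2(XD^{-1})$. In connection with the Kreiss matrix theorem, McCarthy and Schwartz \cite{MS} showed in 1965 that the unconditional constant is $O(N^{1-\delta})$ when $\beta(X)$ is bounded. Examples of Spijker, Tracogna and Welfert \cite{STW} and of Nikolski \cite{Nik} show that $\delta$ must tend to zero as the bound on $\beta(X)$ grows. On the third question, Rozlo\v zn\'ik, Okulicka-D\l u\.zewska and Smoktunowicz \cite{ROS} estimated the conditioning of $L$ through the leading submatrices at which $J$ changes sign. Feischl \cite{Fei} proved that bounded matrices with uniformly invertible leading submatrices have LU factors of norm $O(N^{1/2-\delta})$. Gantumur \cite{Gan} recently gave explicit exponents and examples with power growth. To our knowledge, none of these extremal problems has been solved exactly.

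We give exact answers to all three questions in terms of one function,
\begin{equation}\label{Phi}
\Phi_q(\theta)=\prod_{j=1}^{q}\tan\frac{(2j-1)\pi+2\theta}{4q},\qquad q\ge1,\quad 0<\theta<\frac\pi2 .
\end{equation}
With $\Delta K$ symmetric in the first line, $N\ge2$ in the second and $p\ge2$ in the third, they read
\begin{align*}
\|L^{-1}\Delta KL^{-T}\|_2\le\sin\theta\quad&\Longrightarrow\quad\|L^{-1}(L+\Delta L)\|_2^2\le\Phi_p(\theta)\cos\theta,\\
\beta(X)\le\sec\theta\quad&\Longrightarrow\quad\inf_{D\in\mathbb D_N}\kappa_2(XD^{-1})\le\Phi_{N-1}(\theta),\\
\|K\|_2\max_{k<p}\|K_k^{-1}\|_2\le\sec\theta\quad&\Longrightarrow\quad\|L\|_2^2\le\Phi_{p-1}(\theta)\|K\|_2 .
\end{align*}
Here $K_k$ is the leading principal submatrix of order $n_1+\dots+n_k$. Each bound is attained for every $\theta$ and every $p$ or $N$, and the second is also the exact maximum of the unconditional constant. The upper bounds and the extremal matrices both come from a positive quadrature rule whose nodes are twice the angles in \eqref{Phi}.

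Section 2 sets up the quadrature rule and the matrix inequality that follows from it. Sections 3 and 4 treat normwise and componentwise perturbations. Section 5 deals with the scaled condition number and the size of the factor, and Section 6 contains concluding remarks.

\section{Notation and basics}

Fix $0<\theta<\pi/2$ and put
\[
c=\cos\theta,\qquad s=\sin\theta,\qquad \Phi_q=\Phi_q(\theta),\qquad S=\diag(1,-1,1,\dots).
\]
We write $\sym T=(T+T^T)/2$, and $G\preceq G'$ means that $G'-G$ is positive semidefinite. For a positive definite $G$, let $\|v\|_G=(v^TGv)^{1/2}$. When the indices are split into $p$ consecutive blocks, $G_{kl}$ denotes a block of $G$, and $\Pi_k$ is the coordinate projector onto the first $k$ blocks.

Let $G=X^TX$ with $X$ nonsingular, let $\Pi$ be any coordinate projector, and let $\Sigma=2\Pi-I$. The following conditions are equivalent:
\begin{gather}
\|X\Pi X^{-1}\|_2\le 1/c,\label{P1}\\
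|a^TGb|\le s\|a\|_G\|b\|_G\quad\text{whenever }\Pi a=0,\ \Pi b=b,\label{P2}\\
(1-s)\,\Sigma G\Sigma\preceq(1+s)\,G.\label{P3}
\end{gather}
Indeed, for such $a,b$, condition \eqref{P1} says that $\|a\|_G^2+2a^TGb+s^2\|b\|_G^2\ge0$, and \eqref{P3} says that $s\|a\|_G^2+2a^TGb+s\|b\|_G^2\ge0$. Each holds for all real multiples of $a$ exactly when \eqref{P2} holds. In particular, \eqref{P1} holds for $\Pi$ if and only if it holds for $I-\Pi$.

We need the finite-dimensional case of Arveson's distance formula \cite{Arv}. The real version follows from the complex one by taking real parts.

\begin{lemma}\label{arv}
For a square matrix $W$ with $p\ge2$ diagonal blocks,
\[
\min\{\|W-T\|_2:\ T\text{ block upper triangular}\}=\max_{1\le k<p}\|(I-\Pi_k)W\Pi_k\|_2 .
\]
\end{lemma}

For an integer $q\ge1$, define
\[
x_j=\frac{(2j-1)\pi+2\theta}{2q},\qquad \xi_j=\cos x_j\quad(1\le j\le q),\qquad \omega(\zeta)=\prod_{j=1}^q(\zeta-\xi_j).
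\]
Then $0<x_1<\dots<x_q<\pi$, and $\Phi_q=\prod_j\tan(x_j/2)$ is strictly increasing in $\theta$. The nodes have spacing $\pi/q$, so $\prod_j2\sin x_j=2\sin qx_1=2c$. Multiplying and dividing by $\Phi_q$ gives
\begin{equation}\label{om}
2^{q-1}\prod_{j=1}^q(1-\xi_j)=c\,\Phi_q,\qquad 2^{q-1}\prod_{j=1}^q(1+\xi_j)=c\,\Phi_q^{-1}.
\end{equation}
In particular,
\begin{equation}\label{small}
c\,\Phi_1^{\pm1}=1\pm s,\qquad c\,\Phi_2^{\pm1}=\big(1\pm\sqrt{1-c}\,\big)^2 .
\end{equation}
The size of $\Phi_q$ for general $q$ is given by the next lemma.

\begin{lemma}\label{size}
For all $q\ge1$, $\ (2q)^{2\theta/\pi}\le c\,\Phi_q\le1.37\,(2q)^{2\theta/\pi}$.
\end{lemma}

\begin{proof}
By \eqref{om}, $\psi(\theta)=\log(c\,\Phi_q)=-\log2+2\sum_j\log(2\sin(x_j/2))$. This expression is smooth for $-\pi/2<\theta\le\pi/2$, and $\psi(\pi/2)=\log 2q$ because $\prod_{j=1}^{2q-1}2\sin(j\pi/2q)=2q$. Reversing the order of the factors in \eqref{Phi} gives $\Phi_q(-\theta)=1/\Phi_q(\theta)$. Hence $\psi(\theta)+\psi(-\theta)=2\log\cos\theta$, so $\psi(0)=0$ and $\psi''(0)=-1$. On $[0,\pi/2]$ the function $\psi''=-\frac1{2q^2}\sum_j\csc^2(x_j/2)$ is negative and increasing. Therefore
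\[
0\le\psi(\theta)-\frac{2\theta}{\pi}\log2q\le\frac\theta2\Big(\frac\pi2-\theta\Big)\le\frac{\pi^2}{32}<\log1.37 .\qedhere
\]
\end{proof}

For a function $g$ of $x$, define the quadrature rule with positive weights
\[
\av{g}=\sum_{j=1}^q\frac{g(x_j)}{2^{q-1}|\omega'(\xi_j)|\sin x_j},
\]
and put $\tau_d=\av{\cos(dx+\theta)}$ for $d\in\mathbb Z$.

\begin{lemma}\label{quad}
For integers $0\le d\le2q$,
\begin{align}
\av{\cos(dx-\theta)}&=\delta_{d,0}-\delta_{d,2q},\label{Q1}\\
c\,\Phi_q\av{\cot(x/2)\sin(dx-\theta)}&=1-c\,\Phi_q(\delta_{d,0}+\delta_{d,2q}).\label{Q2}
\end{align}
Thus $\tau_0=1$, and $\tau_d=0$ for $-2q<d<0$. Moreover,
\begin{gather}
\av{\frac{c^2}{1-\cos x}}=\frac q{\Phi_q},\qquad \av{\frac{c^2}{1+\cos x}}=q\,\Phi_q,\label{Q3}\\
\sum_{d=0}^n(-1)^d\tau_d\tau_{n-d}=0\qquad(0<n<2q).\label{Q4}
\end{gather}
\end{lemma}

\begin{proof}
For $k\in\mathbb Z$, let $V_k$ be the polynomial with $V_k(\cos x)=\sin kx/\sin x$. Then $V_{-k}=-V_k$, and for $k\ge1$ the polynomial $V_k$ has degree $k-1$ and leading coefficient $2^{k-1}$. Since $qx_j=(j-\frac12)\pi+\theta$,
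\begin{equation}\label{node}
\sin((q-d)x_j)=(-1)^{j-1}\cos(dx_j-\theta).
\end{equation}
The sign of $\omega'(\xi_j)$ is $(-1)^{j-1}$. So, for every integer $d$ and every function $g$,
\begin{equation}\label{dd}
\av{g(\cos x)\cos(dx-\theta)}=2^{1-q}\sum_{j=1}^q\frac{g(\xi_j)V_{q-d}(\xi_j)}{\omega'(\xi_j)}.
\end{equation}
For $0\le d\le2q$, the degree of $V_{q-d}$ is less than $q$, and partial fractions give
\begin{equation}\label{pf}
\av{\frac{\cos(dx-\theta)}{\zeta-\cos x}}=\frac{V_{q-d}(\zeta)}{2^{q-1}\omega(\zeta)}.
\end{equation}
Multiplying by $\zeta$ and letting $\zeta\to\infty$ proves \eqref{Q1}. Taking $d=0$ and $\zeta=\pm1$, and using \eqref{om}, proves \eqref{Q3}.

At $\zeta=1$, the right side of \eqref{pf} equals $(q-d)/(c\,\Phi_q)$. Together with \eqref{Q1} and the identity
\[
\cot\frac x2\,\sin(dx-\theta)=\frac{\cos(dx-\theta)-\cos((d+1)x-\theta)}{1-\cos x}-\cos(dx-\theta),
\]
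this proves \eqref{Q2} for $d<2q$. The case $d=2q$ is the same as the case $d=0$, because $\sin(2qx_j-\theta)=-s$.

Finally, let $z\ne0$ be small and $\zeta=(z+z^{-1})/2$. Then $\sum_{k\ge1}V_k(\xi_j)z^k=1/(2\zeta-2\xi_j)$. By \eqref{dd} and the partial fraction expansion of $1/\omega$, we get $\sum_{k\ge1}\tau_{k-q}z^k=1/(2^q\omega(\zeta))$. That is,
\[
\sum_{d\ge0}\tau_dz^d=\frac1{\Omega(z)},\qquad \Omega(z)=\prod_{j=1}^q(1-ze^{ix_j})(1-ze^{-ix_j}).
\]
The numbers $e^{2ix_j}$ are the $q$-th roots of $-e^{2i\theta}$. Hence
\[
\Omega(z)\Omega(-z)=(1+e^{2i\theta}z^{2q})(1+e^{-2i\theta}z^{2q})=1+O(z^{2q}),
\]
which gives \eqref{Q4}.
\end{proof}

We call a pair $(G,T)$ \emph{admissible} if $G$ is symmetric positive definite, $T$ is block upper triangular, and
\begin{equation}\label{adm}
|a^T(G-T)b|\le s\|a\|_G\|b\|_G\qquad\text{for all }a,b.
\end{equation}
If $G=X^TX$ and $Y=X^{-T}TX^{-1}$, then \eqref{adm} says that $\|I-Y\|_2\le s$, or equivalently $c^2I+Y^TY\preceq Y+Y^T$. Such a $Y$ is nonsingular. Multiplying the last inequality by $cY^{-T}$ on the left and by $cY^{-1}$ on the right shows that
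\begin{equation}\label{inv}
\|I-Y\|_2\le s\quad\Longrightarrow\quad\|I-c^2Y^{-1}\|_2\le s .
\end{equation}
Consequently, if $(G,T)$ is admissible, then so is $(G^{-1},c^2T^{-1})$.

The following inequality is the source of the exact upper bounds in this paper.

\begin{lemma}\label{key}
Let $(G,T)$ be admissible, with $p$ diagonal blocks. Then
\begin{equation}\label{K1}
G\preceq c^{-1}\Phi_p\,\diag(\sym T_{11},\dots,\sym T_{pp}).
\end{equation}
If $p\ge2$, then also
\begin{equation}\label{K2}
G\preceq\Phi_{p-1}\,\diag\big(c\,G_{11},\ c^{-1}\sym T_{22},\ \dots,\ c^{-1}\sym T_{p-1,p-1},\ c\,G_{pp}\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $u$ be a vector with blocks $u_1,\dots,u_p$, and let $x,t_1,\dots,t_p$ be real. Let $a$ and $b$ have the blocks
\[
a_k=\sin(t_kx)\,u_k,\qquad b_k=\cos(t_kx-\theta)\,u_k .
\]
By \eqref{adm}, $a^TGb+b^TGa-s(a^TGa+b^TGb)\le2a^TTb$. We expand this with the identities
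\begin{align*}
\sin y\cos(y'-\theta)+\sin y'\cos(y-\theta)&=\sin(y+y'-\theta)+s\cos(y-y'),\\
\sin y\sin y'+\cos(y-\theta)\cos(y'-\theta)&=\cos(y-y')+s\sin(y+y'-\theta),\\
2\sin y\cos(y'-\theta)&=\sin(y+y'-\theta)-\sin(y'-y-\theta).
\end{align*}
The terms containing $\cos(y-y')$ cancel, and we obtain
\begin{equation}\label{pt}
c^2\sum_{k,l}u_k^TG_{kl}u_l\,\sin((t_k+t_l)x-\theta)
\le\sum_{k\le l}u_k^TT_{kl}u_l\,\big[\sin((t_k+t_l)x-\theta)-\sin((t_l-t_k)x-\theta)\big].
\end{equation}
Now apply the positive functional $g\mapsto c\,\Phi_q\av{\cot(x/2)\,g}$ to \eqref{pt} and use \eqref{Q2}.

First take $q=p$ and $t_k=k-\frac12$. All sums $t_k+t_l$, and all differences $t_l-t_k$ with $k<l$, are integers strictly between $0$ and $2q$. The off-diagonal blocks of $T$ therefore drop out, leaving
\[
c^2\,u^TGu\le c\,\Phi_p\sum_{k=1}^pu_k^TT_{kk}u_k .
\]
This is \eqref{K1}.

Next take $q=p-1$ and $t_k=k-1$. The only change is that $t_1+t_1=0$ and $t_p+t_p=2q$. The blocks $T_{11}$ and $T_{pp}$ now drop out as well, and
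\[
c^2\big[u^TGu-c\,\Phi_{p-1}(u_1^TG_{11}u_1+u_p^TG_{pp}u_p)\big]\le c\,\Phi_{p-1}\sum_{k=2}^{p-1}u_k^TT_{kk}u_k .
\]
This is \eqref{K2}.
\end{proof}

The extremal matrices will be built, for the same two choices of $q$ and $t_k$, from the functions
\[
f_k=\cos(t_kx),\qquad h_k=\sin(t_kx-\theta).
\]
The product formulas and the relation $f_k+s\,h_k=c\cos(t_kx-\theta)$ give
\begin{align}
f_kf_l-h_kh_l&=c\cos((t_k+t_l)x-\theta),\label{F1}\\
f_kf_l+s\,h_kf_l&=\tfrac c2\big[\cos((t_k+t_l)x-\theta)+\cos((k-l)x-\theta)\big].\label{F2}
\end{align}

\section{Exact bounds with normwise perturbation}

We measure a perturbation by $\|L^{-1}\Delta KL^{-T}\|_2$, which is at most $\|L^{-1}\|_2^2\|\Delta K\|_2$. The choice $\Delta K=-K$ has size $1$ and destroys the factorization. The following theorem covers every smaller size.

\begin{theorem}\label{T1}
Let $K$ have the factorization \eqref{fac} with $p$ sign blocks, and let $0<\theta<\pi/2$. If $\Delta K$ is symmetric and
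\begin{equation}\label{cond}
\|L^{-1}\Delta KL^{-T}\|_2\le\sin\theta,
\end{equation}
then $K+\Delta K$ has a generalized Cholesky factorization $\widetilde LJ\widetilde L^T$ with the same $J$, and every singular value $\sigma$ of $L^{-1}\widetilde L$ satisfies
\begin{equation}\label{main}
\frac{\cos\theta}{\Phi_p(\theta)}\le\sigma^2\le\Phi_p(\theta)\cos\theta .
\end{equation}
For every such $K$ and $\theta$, each of the two bounds is attained by some symmetric $\Delta K$ satisfying \eqref{cond}.
\end{theorem}

\begin{proof}
Put $E=L^{-1}\Delta KL^{-T}$. Since $\|E\|_2<1$, all leading principal submatrices of $J+tE$ are nonsingular for $0\le t\le1$, so their determinants keep their signs. Hence $J+E=MJM^T$ with $M$ lower triangular and of positive diagonal, and $\widetilde L=LM$. Let
\[
G=M^{-1}M^{-T},\qquad T=JM^TJM^{-T}.
\]
The matrix $T$ is upper triangular. Its diagonal blocks are identities, because $J$ is scalar on each block. Moreover $MTM^T=I+EJ$, so $(G,T)$ is admissible. Applying \eqref{K1} to $(G,T)$ and to $(G^{-1},c^2T^{-1})$ gives $G\preceq c^{-1}\Phi_pI$ and $G^{-1}\preceq c\,\Phi_pI$. This proves \eqref{main}.

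We now construct the extremal perturbations, first for $K=J=S$ of order $p$. Take $q=p$ and $t_k=k-\frac12$, and define new $p\times p$ matrices by
\[
G_{kl}=\frac2c\av{f_kf_l},\qquad T_{kl}=\tau_{l-k},\qquad H_{kl}=\tau_{k+l-1}.
\]
The function $f_k/\cos(x/2)$ is a polynomial of degree $k-1$ in $\cos x$. So $f_1,\dots,f_p$ are linearly independent on the $p$ nodes, and $G$ is positive definite. By \eqref{Q1}, $T$ is unit upper triangular. By \eqref{F1}, \eqref{F2} and \eqref{Q1},
\[
G_{kl}=\frac2c\av{h_kh_l},\qquad T_{kl}-G_{kl}=\frac{2s}c\av{h_kf_l}.
\]
The Cauchy--Schwarz inequality now shows that $(G,T)$ is admissible.

Let $e=(1,\dots,1)^T$. We have $\sum_kf_k=\sin px/(2\sin(x/2))$, and $\sin^2px_j=c^2$ by \eqref{node}. Thus \eqref{Q3} gives
\begin{equation}\label{ray}
e^TGe=\frac1c\av{\frac{c^2}{1-\cos x}}=\frac{e^Te}{c\,\Phi_p}.
\end{equation}

It remains to show that this pair comes from a symmetric perturbation. By \eqref{Q4}, $(STS)T=I$. So $R=ST$ satisfies $R^2=I$, and $TR=S$. From $2f_kf_l=\cos((l-k)x)+\cos((k+l-1)x)$ and $2c\av{\cos dx}=\tau_d+\tau_{-d}$, we obtain
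\[
2c^2G=T+T^T+H,\qquad\text{and hence}\qquad 2c^2GR=S+T^TST+HST .
\]
The last term is symmetric. Indeed, with $n=k+l-1$, equation \eqref{Q4} gives
\[
(HST)_{kl}=(-1)^{l-1}\sum_{d=0}^{l-1}(-1)^d\tau_d\tau_{n-d}
=(-1)^{l}\sum_{d=l}^{n}(-1)^d\tau_d\tau_{n-d}
=(-1)^{k-1}\sum_{d=0}^{k-1}(-1)^d\tau_d\tau_{n-d}=(HST)_{lk}.
\]
Therefore $GR=R^TG$, and so $R^TGR=G$.

Write $G=M_0^{-1}M_0^{-T}$ with $M_0$ lower triangular and of positive diagonal. Then $M_0^{-T}RM_0^T$ is orthogonal and upper triangular, and it has the same diagonal as $S$. It must equal $S$. Consequently $T=SM_0^TSM_0^{-T}$ and $M_0TM_0^T=M_0SM_0^TS$. Admissibility and \eqref{ray} now yield
\[
\|M_0SM_0^T-S\|_2\le s,\qquad \|M_0\|_2^2=\|G^{-1}\|_2\ge c\,\Phi_p .
\]
So $M_0$ attains the upper bound in \eqref{main}.

Next, \eqref{inv} with $Y=M_0SM_0^TS$ gives $\|c^2M_0^{-T}SM_0^{-1}-S\|_2\le s$. Let $F$ be the permutation matrix that reverses the indices, so that $FSF=\pm S$. Then $M_1=cFM_0^{-T}F$ is lower triangular with positive diagonal, and $\|M_1SM_1^T-S\|_2\le s$. Its smallest squared singular value is $c^2/\|M_0\|_2^2=c/\Phi_p$. So $M_1$ attains the lower bound.

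For a general $K$, choose one index from each sign block. The corresponding principal submatrix of $J$ is $\pm S$. Let $M$ equal $M_0$ or $M_1$ on this submatrix and agree with $I_N$ elsewhere. Then $\Delta K=L(MJM^T-J)L^T$ satisfies \eqref{cond}, and $L^{-1}\widetilde L=M$.
\end{proof}

Theorem \ref{T1} also yields a bound of the form \eqref{LYb} for every signature and on the whole range \eqref{cond}. We do not claim that its constant is optimal.

\begin{theorem}\label{T2}
Under the assumptions of Theorem \ref{T1}, the matrix $\Delta L=\widetilde L-L$ satisfies
\begin{equation}\label{frob}
\|\Delta L\|_F\le\sqrt{\Phi_p(\theta)\sec\theta}\ \beta(L)\,\|L^{-1}\|_2\|\Delta K\|_F .
\end{equation}
\end{theorem}

\begin{proof}
With $E=L^{-1}\Delta KL^{-T}$ and $M=L^{-1}\widetilde L=(m_{ij})$, we have $EM^{-T}=MJ-JM^{-T}$. Below the diagonal this matrix agrees with $(M-I)J$. Its diagonal entries are $J_{jj}(m_{jj}-1/m_{jj})$. Hence, for the $j$-th unit vector $e_j$,
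\begin{equation}\label{col}
(\Delta L)Je_j=L\Gamma_jEM^{-T}e_j,\qquad \Gamma_j=\diag\Big(0_{j-1},\frac{m_{jj}}{1+m_{jj}},I_{N-j}\Big).
\end{equation}
The matrix $\Gamma_j$ is a convex combination of $I-\diag(I_{j-1},0)$ and $I-\diag(I_j,0)$. By the observation after \eqref{P3}, $\|L\Gamma_jL^{-1}\|_2\le\beta(L)$. Summing the squared norms of the columns gives $\|\Delta L\|_F\le\beta(L)\|\Delta KL^{-T}M^{-T}\|_F$, and \eqref{main} completes the proof.
\end{proof}

\begin{remark}\label{R1}
For $p=2$, by \eqref{small}, the exact end points for the singular values of $L^{-1}\widetilde L$ are $1\pm\sqrt{1-c}$, whatever the order of $K$. If the condition in \eqref{LYb} holds, we may take $s=\rho$. By concavity of the square root,
\[
\sqrt{\Phi_2/c}=\frac{\sqrt2}{\sqrt2-\sqrt{1+\rho}+\sqrt{1-\rho}}\le\frac{\sqrt2}{\sqrt2-1+\sqrt{1-2\rho}} .
\]
Since $\beta(L)\le\inf_D\kappa_2(LD^{-1})$, Theorem \ref{T2} contains \cite[Theorem 3.1]{LY}.
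\end{remark}

\begin{remark}
The maximum of $\|L^{-1}\Delta L\|_2$ under \eqref{cond} differs from $\sqrt{c\,\Phi_p}$ by at most $1$. So for fixed $\theta$, however small, this maximum stays bounded over a family of matrices exactly when the number of sign blocks stays bounded.
\end{remark}

\begin{remark}
As $\theta\to0$ with $q$ fixed,
\[
\Phi_q(\theta)=1+\frac\theta q\sum_{j=1}^q\csc\frac{(2j-1)\pi}{2q}+O(\theta^2).
\]
The coefficient of $\theta$ is $\frac2\pi\log q+O(1)$. Similar trigonometric sums give the exact norms of two linear maps: conjugation of trigonometric polynomials (Szeg\H o \cite{Sze}) and Hadamard multiplication by the triangular sign pattern (Mathias \cite{Mat}). Averaging over equally spaced nodes is the classical device for such linear problems. In Lemma \ref{key} the nodes are shifted by $\theta/q$, and this makes the averaging exact for the nonlinear problem.
\end{remark}

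\section{Rigorous bounds with componentwise perturbation}

Rounding errors in the factorization lead to perturbations of the form
\begin{equation}\label{be}
K+\Delta K=\widetilde LJ\widetilde L^T,\qquad|\Delta K|\le\varepsilon|\widetilde L||\widetilde L^T|,
\end{equation}
where absolute values and inequalities are taken entrywise; compare \cite[Section 4]{LY}. Theorem \ref{T1} applies with the roles of the two factors exchanged.

\begin{theorem}\label{T3}
Let $K$ be symmetric, and let \eqref{be} hold with a generalized Cholesky factorization that has $p$ sign blocks. Put $Z=|\widetilde L^{-1}||\widetilde L|$. If $\varepsilon\|Z\|_2^2\le\sin\theta$ with $0<\theta<\pi/2$, then $K$ has a generalized Cholesky factorization $LJL^T$, and the singular values of $\widetilde L^{-1}L$ satisfy \eqref{main}. Moreover,
\[
\|\widetilde L-L\|_F\le\sqrt{\Phi_p(\theta)\sec\theta}\,\Big(\inf_{D\in\mathbb D_N}\|\widetilde LD^{-1}\|_2\|DZ\|_2\Big)\|Z\|_F\,\varepsilon .
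\]
\end{theorem}

\begin{proof}
The matrix $E=-\widetilde L^{-1}\Delta K\widetilde L^{-T}$ satisfies $|E|\le\varepsilon ZZ^T$. Thus $\|E\|_2\le s$, and $\|DE\|_F\le\varepsilon\|DZ\|_2\|Z\|_F$ for $D\in\mathbb D_N$. Theorem \ref{T1}, applied to $K+\Delta K$ with the perturbation $-\Delta K$, gives the first two assertions. Put $M=\widetilde L^{-1}L$. By \eqref{col},
\[
(L-\widetilde L)Je_j=\widetilde LD^{-1}\Gamma_jDEM^{-T}e_j .
\]
Since $\|\Gamma_j\|_2\le1$, we get $\|\widetilde L-L\|_F\le\|\widetilde LD^{-1}\|_2\|DE\|_F\|M^{-1}\|_2$, and the bound follows from \eqref{main}.
\end{proof}

\begin{remark}
Theorem 4.1 of \cite{LY} concerns $p=2$ and assumes $\varepsilon\|Z\|_F^2<1/2$. It follows from Theorem \ref{T3} by the comparison in Remark \ref{R1}. We do not claim that the bounds of this section are attained under \eqref{be}.
\end{remark}

\section{Exact bounds for the scaled condition number and for the factor}

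We turn to the other two questions of the introduction. In the first theorem the partition into blocks is arbitrary.

\begin{theorem}\label{T4}
Let $X\in\mathbb R^{N\times N}$ be nonsingular, with its columns split into $p\ge2$ consecutive blocks, and let $0<\theta<\pi/2$. If
\begin{equation}\label{bc}
\|X\Pi_kX^{-1}\|_2\le\sec\theta\qquad(1\le k<p),
\end{equation}
then there is a positive definite block diagonal matrix $D$ such that
\begin{equation}\label{sc}
\kappa_2(XD^{-1})\le\Phi_{p-1}(\theta).
\end{equation}
For every such $p$ and $\theta$, there is a lower triangular $X\in\mathbb R^{p\times p}$ with $\beta(X)=\sec\theta$ and
\[
\inf_{D\in\mathbb D_p}\kappa_2(XD^{-1})=\|XSX^{-1}\|_2=\Phi_{p-1}(\theta).
\]
\end{theorem}

\begin{proof}
Put $q=p-1$ and $G=X^TX$. Write $G=R_1^TR_1=R_2^TR_2$, with $R_1$ lower triangular and $R_2$ upper triangular, and let $W=R_1^{-T}GR_2^{-1}$. Then $a^TGb=(R_1a)^TW(R_2b)$. The matrix $R_1$ maps the kernel of $\Pi_k$ onto itself, and $R_2$ maps the range of $\Pi_k$ onto itself. So \eqref{bc} and \eqref{P2} give $\|(I-\Pi_k)W\Pi_k\|_2\le s$. By Lemma \ref{arv}, $\|W-T_0\|_2\le s$ for some block upper triangular $T_0$. With $T=R_1^TT_0R_2$, the pair $(G,T)$ is admissible.

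Apply \eqref{K2} to $(G,T)$ and to $(G^{-1},c^2T^{-1})$. We get $G\preceq\Phi_qD_1$ and $G^{-1}\preceq\Phi_qD_2$, where
\begin{align*}
D_1&=\diag\big(c\,G_{11},\ c^{-1}\sym T_{22},\ \dots,\ c^{-1}\sym T_{qq},\ c\,G_{pp}\big),\\
D_2&=\diag\big(c\,(G^{-1})_{11},\ c\sym(T_{22}^{-1}),\ \dots,\ c\sym(T_{qq}^{-1}),\ c\,(G^{-1})_{pp}\big).
\end{align*}
In particular, both matrices are positive definite. We claim that $D_1\preceq D_2^{-1}$.

For $1<k<p$, write $T_{kk}=A+B$ with $A=\sym T_{kk}$ positive definite and $B$ skew-symmetric. Then
\[
\big(\sym(T_{kk}^{-1})\big)^{-1}=T_{kk}^TA^{-1}T_{kk}=A+B^TA^{-1}B\succeq A,
\]
which proves the claim for this block. For $k=1$ or $k=p$, the projector onto block $k$ is $\Pi_1$ or $I-\Pi_{p-1}$, and so it satisfies \eqref{P1}. Hence $c^2u_k^TG_{kk}u_k\le u^TGu$ for all $u$. Minimizing over the other blocks of $u$ gives $c^2G_{kk}\preceq((G^{-1})_{kk})^{-1}$, as required.

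It follows that
\begin{equation}\label{two}
\Phi_q^{-1}D_1\preceq G\preceq\Phi_qD_1 ,
\end{equation}
and \eqref{sc} holds with $D=D_1^{1/2}$.

For the extremal matrix, take blocks of size one and $t_k=k-1$. By \eqref{F1} and \eqref{Q1}, the two formulas
\begin{equation}\label{G}
G_{kl}=\av{f_kf_l}+c\,\delta_{k,p}\delta_{l,p}=\av{h_kh_l}+c\,\delta_{k,1}\delta_{l,1}
\end{equation}
define the same $p\times p$ matrix. If $a^TGa=0$, then $a_p=0$, and $\sum_ka_kf_k$ is a polynomial in $\cos x$ of degree less than $q$ that vanishes at $q$ nodes. So $a=0$, and $G$ is positive definite. Write $G=X^TX$ with $X$ lower triangular.

By \eqref{F2} and \eqref{Q1}, $G_{kl}=-s\av{h_kf_l}$ for $k>l$. Therefore, if $\Pi_ia=0$ and $\Pi_ib=b$, then
\[
|a^TGb|=s\,\Big|\Big\langle\sum_ka_kh_k\cdot\sum_lb_lf_l\Big\rangle\Big|\le s\|a\|_G\|b\|_G ,
\]
by the Cauchy--Schwarz inequality and \eqref{G}. Thus $\beta(X)\le\sec\theta$.

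Let $u=(\frac12,1,\dots,1,\frac12)^T$. Then
\[
\sum_ku_kf_k=\tfrac12\sin qx\,\cot\frac x2,\qquad\sum_k(Su)_kf_k=\pm\tfrac12\sin qx\,\tan\frac x2 .
\]
We have $\sin^2qx_j=c^2$ by \eqref{node}, and $c=c^2\av{1}$ by \eqref{Q1}. Hence \eqref{Q3} gives
\begin{equation}\label{uv}
\|u\|_G^2=\frac{c^2}4\av{1+\cot^2\frac x2}=\frac q{2\Phi_q},\qquad
\|Su\|_G^2=\frac{c^2}4\av{1+\tan^2\frac x2}=\frac{q\,\Phi_q}2 .
\end{equation}
Since $S$ commutes with diagonal matrices,
\[
\Phi_q\le\|XSX^{-1}\|_2\le\inf_{D\in\mathbb D_p}\kappa_2(XD^{-1})\le\Phi_q .
\]
Finally, $\beta(X)<\sec\theta$ would contradict \eqref{sc}, because $\Phi_q$ is strictly increasing in $\theta$.
\end{proof}

In the language of projections, Theorem \ref{T4} gives an exact form of the inequality of McCarthy and Schwartz.

\begin{theorem}\label{T5}
Let $Q_1,\dots,Q_p$, $p\ge2$, be bounded operators on a real or complex Hilbert space with $Q_kQ_l=\delta_{k,l}Q_k$ and $\sum_kQ_k=I$. Suppose that $\|Q_1+\dots+Q_k\|\le\sec\theta$ for all $k$, where $0<\theta<\pi/2$. Then, for all signs $\epsilon_k=\pm1$ and all index sets $\mathcal I$,
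\[
\Big\|\sum_{k=1}^p\epsilon_kQ_k\Big\|\le\Phi_{p-1}(\theta),\qquad
\Big\|\sum_{k\in\mathcal I}Q_k\Big\|\le\frac{\Phi_{p-1}(\theta)+\Phi_{p-1}(\theta)^{-1}}2 .
\]
For every $p$ and $\theta$, both bounds are attained by projections of rank one on $\mathbb R^p$.
\end{theorem}

\begin{proof}
Put $\Phi=\Phi_{p-1}$ and fix a vector $v$. Let $G_{kl}=\operatorname{Re}(Q_kv,Q_lv)$, except that $G_{kk}=1$ when $Q_kv=0$. The nonzero vectors $Q_kv$ are linearly independent, so $G=X^TX$ with $X$ nonsingular. The hypothesis gives $c^2\Pi_kG\Pi_k\preceq G$, which is \eqref{bc}. By Theorem \ref{T4},
\[
\Sigma G\Sigma\preceq\Phi^2G\qquad\text{for every }\Sigma=\diag(\epsilon_k).
\]
This is \eqref{P3} for the angle $\theta'$ with $\sec\theta'=(\Phi+\Phi^{-1})/2$. It is therefore equivalent to $\Pi G\Pi\preceq\sec^2\theta'\,G$, where $\Pi=(I+\Sigma)/2$. Evaluating these two inequalities at the indicator vector of $\{k:Q_kv\ne0\}$ proves both bounds.

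Now let $Q_k=Xe_ke_k^TX^{-1}$ with the extremal $X$ of Theorem \ref{T4}. Alternating signs attain the first bound. By the same equivalence, the set of odd indices attains the second.
\end{proof}

The last theorem bounds the generalized Cholesky factor in terms of $K$ itself.

\begin{theorem}\label{T6}
Let $K$ have the factorization \eqref{fac} with $p\ge2$ sign blocks, and let $K_k$ be its leading principal submatrix of order $n_1+\dots+n_k$. If $0<\theta<\pi/2$ and
\begin{equation}\label{lead}
\|K\|_2\|K_k^{-1}\|_2\le\sec\theta\qquad(1\le k<p),
\end{equation}
then
\begin{equation}\label{gr}
\|L\|_2^2\le\Phi_{p-1}(\theta)\|K\|_2,\qquad
\|L^{-1}\|_2^2\le\Phi_{p-1}(\theta)\|K^{-1}\|_2,\qquad
\kappa_2(L)\le\Phi_{p-1}(\theta)\sqrt{\kappa_2(K)} .
\end{equation}
For every such $p$ and $\theta$, there is a symmetric orthogonal matrix $K$ of order $p$, with $J=S$, that satisfies \eqref{lead} and attains all three bounds.
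\end{theorem}

\begin{proof}
Put $\Phi=\Phi_{p-1}$. Since $L$ is triangular, $\diag(K_k^{-1},0)=L^{-T}J\Pi_kL^{-1}$, and so
\begin{equation}\label{proj}
L\Pi_kL^{-1}=K\diag(K_k^{-1},0).
\end{equation}
Thus $L$ satisfies \eqref{bc}. The matrix $D$ of Theorem \ref{T4} commutes with $J$, which gives $\|LJL^{-1}\|_2\le\Phi$. Now \eqref{gr} follows from $LL^T=(LJL^{-1})K$ and $L^{-T}L^{-1}=K^{-1}(LJL^{-1})$.

For equality, start with $G$ and $u$ from \eqref{G} and \eqref{uv}. Replace them by $D_1^{-1/2}GD_1^{-1/2}$ and $D_1^{1/2}u$, where $D_1$ is the diagonal matrix in \eqref{two}. The new $G$ still satisfies \eqref{P3} for every $\Pi_k$. In addition, $\Phi^{-1}I\preceq G\preceq\Phi I$ and $\|Su\|_G=\Phi\|u\|_G$. This forces
\[
Gu=\Phi^{-1}u,\qquad GSu=\Phi Su .
\]
Let $G'=SG^{-1}S$, so that $G'u=\Phi^{-1}u$. Transposing the matrix in \eqref{P1} shows that $G^{-1}$, and hence $G'$, also satisfies \eqref{P3} for every $\Pi_k$. Consider the geometric mean
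\[
\widehat G=G^{1/2}\big(G^{-1/2}G'G^{-1/2}\big)^{1/2}G^{1/2}.
\]
This mean is symmetric and monotone in its two arguments, and it commutes with inversion and with nonsingular congruences \cite[Chapter 4]{Bha}. It follows that $\widehat G$ satisfies \eqref{P3} for every $\Pi_k$ and that $S\widehat GS=\widehat G^{-1}$. Also $\widehat Gu=\Phi^{-1}u$, because the same holds for $G$ and $G'$.

Write $\widehat G=L^TL$ with $L$ lower triangular and of positive diagonal, and put $K=LSL^T$. Then $K^2=LS\widehat GSL^T=L\widehat G^{-1}L^T=I$. By \eqref{proj}, $\|K_k^{-1}\|_2=\|L\Pi_kL^{-1}\|_2\le\sec\theta$. Finally, $\|L\|_2^2=\|L^{-1}\|_2^2=\|\widehat G^{-1}\|_2\ge\Phi$, so equality holds throughout \eqref{gr}.
\end{proof}

\begin{remark}
Theorem \ref{T5} replaces the upper and lower estimates of \cite{MS,STW,Nik} by an exact value. The basis constant is understood in the usual sense, through initial partial sums. If the hypothesis is imposed on the sums over all intervals of indices, the bounds remain valid, but we do not claim that they are attained.

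The passage from \eqref{bc} to an admissible pair is the triangular analogue of the argument of Helson and Szeg\H o \cite{HS}; see \cite{LX} for a noncommutative version. The matrix \eqref{G} is a discrete counterpart of the trigonometric systems with power weights used in \cite{STW,Nik}.
\end{remark}

\begin{remark}
For $\beta(L)=\sec\theta$, the largest possible ratio between the factor $\inf_D\kappa_2(LD^{-1})$ in \eqref{LYb} and the factor $\beta(L)$ in \eqref{frob}, over lower triangular $L$ of order $N$, is exactly $c\,\Phi_{N-1}$. By Lemma \ref{size}, this is at least $(2N-2)^{2\theta/\pi}$.
\end{remark}

\begin{remark}
That only the submatrices at the sign changes matter was observed in \cite{ROS}. Sign operators and self-adjoint involutions also appear in the analysis and examples of \cite{Gan}. Applying the triangle inequality to $LJL^{-1}$, with \eqref{proj}, gives \eqref{gr} with the constant $1+2(p-1)\sec\theta$. This is asymptotically correct as $\theta\to\pi/2$ with $p$ fixed. For fixed $\theta$ it is too large by a factor of order $p^{1-2\theta/\pi}$.
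\end{remark}

\begin{remark}
The same constant governs Gaussian elimination without pivoting. Let $A=LU$ have order $N\ge2$, and suppose that its leading principal submatrices $A_k$ of order $k<N$ satisfy $\|A\|_2\|A_k^{-1}\|_2\le\sec\theta$. Then $L\diag(I_k,0)L^{-1}=A\diag(A_k^{-1},0)$ and $U=L^{-1}A$. So Theorem \ref{T4} gives
\[
\inf_{D\in\mathbb D_N}\|LD^{-1}\|_2\|DU\|_2\le\Phi_{N-1}(\theta)\|A\|_2 .
\]
Equality holds for the orthogonal matrix $K=LSL^T$ of Theorem \ref{T6}. Indeed, the left side is then $\inf_D\kappa_2(LD^{-1})$, which is at least $\|LSL^{-1}\|_2=\|LL^TK\|_2=\Phi_{N-1}(\theta)$.
\end{remark}

\section{Concluding remarks}

The product \eqref{Phi} gives the exact worst case in three problems: the distortion of the generalized Cholesky factor under \eqref{cond}, the optimally scaled condition number and the unconditional constant under \eqref{bc}, and the size of the factor and its inverse under \eqref{lead}. Each result holds for every angle $0<\theta<\pi/2$ and depends on the partition only through the number of blocks. We have not determined the exact maximum of $\|L^{-1}\Delta L\|_2$ under \eqref{cond}, or the exact answer when the projections in \eqref{bc} are given different bounds.

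\end{document}
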